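# Exact value and critical truncation level of the robustified dynamic Orlicz risk for long-memory environmental variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robustified dynamic Orlicz risk evaluates an environmental variable under model uncertainty through a backward recursion. For superposed jump Cox–Ingersoll–Ross processes with finitely many components, Yoshioka and Yoshioka formally derived a Hamilton–Jacobi–Bellman equation from this recursion and solved it in closed form for the exponential disutility. We show that the recursion has no finite solution at any positive time step, so the disutility must be capped. We then prove that the capped recursion tends to the closed form when first the time step vanishes and then the cap is removed. This holds for finite and infinite superpositions, every twice continuously differentiable Orlicz function, and every convex superlinear jump penalty, with no Markovian ansatz. It includes the cases of infinite value and therefore gives necessary and sufficient conditions for finiteness. For power-type Orlicz functions and penalties, under subcriticality and tail conditions, we also determine the critical order of the cap relative to the time step. Below this order the recursion converges to the closed form, and above it the recursion diverges.

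**Keywords**

long-memory processes; model uncertainty; dynamic Orlicz risks; Hamilton–Jacobi–Bellman equation; continuous-time limit; critical truncation

## 1. Introduction

### 1.1 Problem background

Concentrations of nutrients and ions in rivers often have autocorrelations that decay algebraically. Superposing mean-reverting processes with different reversion speeds reproduces this behavior [1,2]. Such models are fitted to limited data, so a risk index built on them should allow for misspecification. The dynamic robust Orlicz premium of Bellini et al. [3] does this by combining an Orlicz function, which expresses risk aversion, with a penalty on distorted models.

Yoshioka and Yoshioka [1] applied this premium to the superposition of jump Cox–Ingersoll–Ross processes, called the supJCIR process. Their main result, Proposition 1, gives a Hamilton–Jacobi–Bellman (HJB) equation for the worst-case exponential disutility, together with an exponential-affine solution. It assumes finitely many components, a Tsallis penalty, a polynomially bounded Orlicz function, and a small disutility exponent. It also assumes that the risk is a smooth function of the state. The derivation interchanges a supremum and a small-time limit, and the infinite-dimensional case is treated formally.

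Related applications [4,5] likewise proceed from the recursion to an HJB equation by a formal limit. The long-memory studies [6,7], including the recent Musielak–Orlicz approach, concern static distortions of the model.

Rigorous continuous-time limits are known for other iterated risk measures. Stadje [8] and Cheridito and Stadje [9] treated random-walk approximations, and [9] shows that these can explode for quadratic drivers. Convex monotone semigroups provide another approach [10]. Fuhrmann et al. [11] recently used it for transport penalties and bounded continuous payoffs on Euclidean space. To our knowledge, none of these results covers the unbounded recursion of [1] or identifies a critical relation between truncation and time step.

### 1.2 Objective and contributions

Our objective is to determine when the formula of [1] is the value of the Orlicz risk. We keep the diffusion and the constant inflow strictly positive, as in [1], and obtain the following results.

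1. Without a cap, the recursion has no finite solution for any time step (**Proposition 1**).
2. With a cap, its iterated limit is the closed form (**Proposition 2**). The number of components and the exponent are unrestricted. The Orlicz function is any $C^2$ one, and the jump penalty is any convex superlinear one. The Markovian form is a conclusion.
3. The sufficient conditions of [1] are replaced by necessary and sufficient ones (**Proposition 3**).
4. Under the power-growth, subcriticality, and tail conditions of **Assumption 1**, the cap and the time step can be sent to their limits together. We find the critical order of the cap for a general distribution of reversion speeds (**Proposition 4**).

The closed form itself is due to [1], and its Riccati structure is that of affine processes [12]. Comparing a monotone recursion with sub- and supersolutions is the classical idea of Barles and Souganidis [13]. The new ingredients are barriers that remain valid up to the critical cap and distortions that attain the same order.

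**Section 2** describes the model and **Section 3** states the results. **Section 4** specializes them to the models used for river water quality, and **Section 5** concludes. The proofs are in the **Appendices**.

## 2. Stochastic model

### 2.1 Parameters

Fix $T,a,\sigma>0$. Let $\pi$ be a probability measure of reversion speeds on $(0,\infty)$, and let $\nu$ be a Lévy measure on $(0,\infty)$, possibly zero. We assume

$$I=\int r^{-1}\pi(dr)<\infty,\qquad \nu_1=\int z\,\nu(dz)<\infty .$$

Put $\mu=\pi\otimes\nu$, $\Pi(dr)=\pi(dr)/(Ir)$, and $\bar\Pi(R)=\Pi([R,\infty))$. When second moments exist, the stationary autocorrelation at lag $h$ is $\int e^{-rh}\Pi(dr)$ [1].

We work on a filtered probability space satisfying the usual conditions. It carries a Poisson random measure $N(dt,dr,dz)$, relative to the filtration, with intensity $dt\,\mu(dr,dz)$.

### 2.2 The superposed model

The state $X_t$ is a finite measure on $(0,\infty)$, with $X_0$ deterministic. We write $X_t(f)=\int f\,dX_t$, and the observed variable is $Y_t=X_t(1)$.

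We require $\mathbb E\int_0^TX_t(r)\,dt<\infty$ and the following dynamics. For every bounded Borel function $f_t(r)$ that is $C^1$ in $t$ with $|\partial_tf|\le C(1+r)$, the process $X_t(f_t)$ is càdlàg and

$$
\begin{aligned}
dX_t(f_t)&=\{X_t(\partial_tf_t-rf_t)+a\pi(f_t)\}\,dt+d\mathcal M^f_t+\int zf_t(r)\,N(dt,dr,dz),\\
d\langle \mathcal M^f,\mathcal M^{\tilde f}\rangle_t&=\sigma^2X_t(rf_t\tilde f_t)\,dt,
\end{aligned}\tag{1}
$$

where $\mathcal M^f$ is a continuous local martingale. The proofs use no other property of $X$.

If $\pi=\sum_{i=1}^nc_i\delta_{r_i}$ and $X_0$ is carried by the $r_i$, then (1) is satisfied by the finite superposition (8)–(9) of [1].

For general $\pi$, it describes an immigration superprocess without spatial motion, with branching mechanism $r\xi+\sigma^2r\xi^2/2$. For bounded speeds this is a standard process [14, Chapters 7 and 9]. For unbounded speeds one adds independent processes on the intervals $(i-1,i]$. The sum converges because of the identity $\mathbb EY_t+\mathbb E\int_0^tX_s(r)ds=Y_0+(a+\nu_1)t$.

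## 3. Orlicz risks

### 3.1 Orlicz function and relative entropy

Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing, convex, and $C^2$ on $(0,\infty)$, with $\Phi(0)=0$ and $\Phi(1)=1$. Let $D:(0,\infty)\to[0,\infty)$ be convex, with $D(1)=0$ and $D(\psi)/\psi\to\infty$ as $\psi\to\infty$. Fix $\lambda_\phi,\lambda_\varphi>0$.

A *distortion* on $[s,s+k]$ consists of a continuous local martingale $\Lambda$ with $\Lambda_s=0$ and a predictable field $\psi_t(r,z)>0$ with $\iint(\sqrt\psi-1)^2d\mu\,dt<\infty$ a.s. Its penalty is

$$\mathrm{Pen}=\frac{\langle\Lambda\rangle_{s+k}}{2\lambda_\phi}+\frac1{\lambda_\varphi}\int_s^{s+k}\!\!\int D(\psi_t)\,d\mu\,dt .\tag{2}$$

The distortion is *admissible* if the stochastic exponential of $\Lambda+\iint(\psi-1)(dN-d\mu\,dt)$ is a martingale, and (2) is integrable under the resulting measure $\mathbb Q$.

By Girsanov's theorem [15, Section III.3], under $\mathbb Q$ a continuous $\mathbb P$-local martingale $\mathcal M$ acquires the drift $\langle\mathcal M,\Lambda\rangle$, and $N$ has compensator $\psi\,d\mu\,dt$. A distortion is admissible whenever $\langle\Lambda\rangle$ is bounded and $\psi\ge1$ is deterministic, bounded, and equal to one outside a set of marks of finite $\mu$-measure. In the finite model, the Brownian distortions of [1] are $\Lambda=\sum_i\int\phi^{(i)}dB^{(i)}$.

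The Tsallis case, with $0<q<1$, is

$$D_q(\psi)=\frac{1-q-\psi+q\psi^{1/q}}{1-q},\qquad \sup_{\psi>0}\{\psi\xi-D_q(\psi)\}=\{1+(1-q)\xi\}^{1/(1-q)}-1\quad(\xi\ge0).$$

***Remark 1*** With $\psi=\varphi^q$, the function $D_q$ is the integrand in (21) of [1]. This substitution and the weights $c_i$ contained in $\mu$ are what the maximization (69) of [1] requires; the $q$-th power convention also appears in [6]. If $\varphi$ itself multiplies the intensity, the penalty grows only linearly. The lower bound in Appendix B does not use superlinearity, and it shows that the limit in (10) below is then infinite whenever $\nu$ has unbounded support.

### 3.2 The recursion

Fix $p>0$, a step $k$ with $T/k\in\mathbb N$, and a cap $M\ge1$. Put $\Psi_T=\min\{e^{pY_T},e^M\}$. Following (23) and (25) of [1], let $\Psi_s$ at a grid point $s$ be the smallest positive $\mathcal F_s$-measurable variable such that

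$$\operatorname*{ess\,sup}_{\mathbb Q}\ \mathbb E_{\mathbb Q}\big[\Phi(\Psi_{s+k}/\Psi_s)-\mathrm{Pen}\,\big|\,\mathcal F_s\big]\le1.\tag{3}$$

The supremum is over admissible distortions. It is convenient to take logarithms. Set

$$\ell(y)=\frac{\Phi(e^y)-1}{\Phi'(1)},\qquad \lambda=\lambda_\phi\Phi'(1),\qquad g=\frac{D}{\lambda_\varphi\Phi'(1)},\tag{4}$$

$$\mathcal C=\frac{\langle\Lambda\rangle_{s+k}}{2\lambda}+\int_s^{s+k}\!\!\int g(\psi)\,d\mu\,dt,\qquad \mathcal E_s[\zeta]=\operatorname*{ess\,sup}_{\mathbb Q}\mathbb E_{\mathbb Q}[\zeta-\mathcal C\mid\mathcal F_s].\tag{5}$$

The function $\ell$ is convex and bounded below, with $\ell'>0$, $\ell(0)=0$, and $\ell'(0)=1$. For $v=\ln\Psi$, the recursion becomes

$$v_T=\min\{pY_T,M\},\qquad v_s=\operatorname{ess\,inf}\{v'\ \mathcal F_s\text{-measurable}:\ \mathcal E_s[\ell(v_{s+k}-v')]\le0\}.\tag{6}$$

The set in (6) contains $M$ and is stable under minima. Taking $\mathbb Q=\mathbb P$ shows that any constant lower bound of $v_{s+k}$ also bounds its members from below. By monotone convergence, the infimum is attained. Thus $0\le v_s\le M$, and $v_s$ is nondecreasing in $M$. We write $v_t^{k,M}$ for the value at the first grid point not earlier than $t$.

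The cap cannot be omitted.

***Proposition 1***

*For every step $k$ and every finite $\mathcal F_{T-k}$-measurable $v'$, we have $\mathcal E_{T-k}[\ell(pY_T-v')]=+\infty$ a.s. In particular, the uncapped recursion (25)–(26) of [1] has no finite solution.*

The proof, in **Appendix A**, distorts only the diffusion. It therefore applies under either convention of Remark 1.

### 3.3 The exact value

Define

$$H(\xi)=\sup_{\psi>0}\{\psi\xi-g(\psi)\},\qquad G=H\circ\ell,\qquad \mathcal J(\xi)=\int G(\xi z)\,\nu(dz),$$

$$\kappa=\lambda+\ell''(0),\qquad b=\frac{\kappa\sigma^2}2.\tag{7}$$

The function $H$ is finite, convex, and nondecreasing, with $H(0)=0$ and $H(\xi)\ge\xi$. The constant $\kappa$ equals $1+\bar\lambda$ in the notation of [1]. Put

$$u(s)=\frac1{b+(p^{-1}-b)e^s},\qquad \rho_t(r)=u(r(T-t)),\tag{8}$$

with $u=+\infty$ when the denominator is not positive. Finally, let

$$V_t=X_t(\rho_t)+\int_t^T\!\!\int\{a\rho_s(r)+\mathcal J(\rho_s(r))\}\,\pi(dr)\,ds\ \in(0,\infty].\tag{9}$$

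***Proposition 2***

*Under the assumptions of Sections 2 and 3.1, for every $p>0$ and $t\in[0,T)$, almost surely*

$$\lim_{M\to\infty}\liminf_{k\to0}v_t^{k,M}=\lim_{M\to\infty}\limsup_{k\to0}v_t^{k,M}=V_t ,\tag{10}$$

*whether $V_t$ is finite or infinite.*

The proof is in **Appendix B**.

***Remark 2*** For a finite superposition with $D=D_q$, the function $e^{V}$ is the solution (32)–(34) of [1]. Under the parameter conditions of [1], substitution shows that $V$ solves

$$\partial_tV+\sum_i\Big\{(ac_i-r_ix_i)\partial_iV+\frac{\sigma^2r_ix_i}2\big(\partial_i^2V+\kappa(\partial_iV)^2\big)+c_i\!\int G\big(V(t,x+z\mathbf e_i)-V(t,x)\big)\nu(dz)\Big\}=0 .$$

This is the logarithmic form of their HJB equation (71). For general $\pi$, Proposition 2 proves the infinite-dimensional formula proposed in Appendix C of [1].

***Proposition 3***

*The following statements hold for the value $V_0$.*

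*(i) If $pb<1$, then $V_0<\infty$ if and only if $\int_0^p\mathcal J(\xi)d\xi<\infty$. Moreover,*

$$\lim_{T\to\infty}V_0=I\int_0^p\frac{a\xi+\mathcal J(\xi)}{\xi(1-b\xi)}\,d\xi .\tag{11}$$

*(ii) If $pb=1$, then $V_0<\infty$ if and only if $\mathcal J(p)<\infty$.*

*(iii) Let $pb>1$. If $\pi$ has unbounded support, then $V_0=\infty$. For a finite superposition with largest speed $r_{\max}$, we have $V_0<\infty$ if and only if $u(r_{\max}T)<\infty$ and $\int_0^{u(r_{\max}T)}\mathcal J(\xi)d\xi<\infty$.*

The proof is in **Appendix C**.

### 3.4 The critical cap

Propositions 1 and 2 show that the order of the two limits matters. We now let them be taken together. The notation $\asymp$ means that the ratio lies between two positive constants.

***Assumption 1***

*We have $pb<1$, and there exist $m\ge1$ and $q\in(0,1)$ for which the following hold.*

*(a) $x\Phi''(x)\le(m-1)\Phi'(x)$ for all $x>0$, and $D(\psi)\asymp\psi^{1/q}$ for $\psi\ge2$.*

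*(b) $\int ze^{\beta'z}\nu(dz)<\infty$ for some $\beta'>mp/(1-q)$.*

*(c) $X_0([R,\infty))\le C\,\bar\Pi(R)^c$ for all $R>0$, with some constants $C,c>0$.*

Condition (a) covers $D_q$, power Orlicz functions, and finite weighted sums of powers. For $\Phi(x)=x^m$ and tempered stable jumps, condition (b) and $pb<1$ are the parameter restrictions of [1].

Condition (c) holds for every state of a finite superposition. It also holds for almost every state drawn from a law whose mean measure is proportional to $\Pi$, such as the stationary law. This follows from $\int\bar\Pi^{-1/2}d\Pi\le2$.

Define

$$\Gamma_{\rm d}=\inf_{R>0}\Big\{\frac M{kR}+\ln\frac1{\bar\Pi(R)}\Big\},\qquad \Gamma_{\rm j}=k\Big(\frac Mk\Big)^{1/q},\qquad \Gamma=\min\{\Gamma_{\rm d},\Gamma_{\rm j}\},\tag{12}$$

with $\Gamma_{\rm j}=\infty$ if $\nu=0$. These quantities measure the penalty for driving $pY$ to the cap within one step, through the diffusion and through the jumps respectively.

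***Proposition 4***

*Let Assumption 1 hold, and consider any sequence along which $k\to0$ and $M\to\infty$.*

*(i) If $\Phi(e^M)/\Gamma\to0$, then $v_0^{k,M}\to V_0<\infty$.*

*(ii) If $\Phi(e^M)/\Gamma\to\infty$, then $v_0^{k,M}\to\infty$. More precisely, there is a constant $C$ such that, for every step $k$ and every $M\ge1$,*

$$v_0^{k,M}\ge\frac1m\ln\frac{\Phi(e^M)}{C(M+\Gamma)}.\tag{13}$$

The proof is in **Appendix D**.

## 4. Case study

### 4.1 Range of finite risk

Take $\Phi(x)=x^m$, $D=D_q$, and $\nu(dz)\propto z^{-1-\alpha}e^{-\beta z}dz$ with $\alpha<1$. Assume $pb<1$. For large $z$,

$$\int_0^pG(\xi z)\,d\xi\asymp z^{-1}e^{mpz/(1-q)},$$

and the same integral is $O(z)$ for small $z$. By Proposition 3, the risk is finite exactly when

$$\frac{mp}{1-q}<\beta,\qquad\text{or}\qquad \frac{mp}{1-q}=\beta\ \text{ and }\ \alpha>-1 .$$

The endpoint is thus allowed for infinite-activity jumps. It is excluded for the exponential jumps ($\alpha=-1$) fitted to total nitrogen in [1].

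The Kullback–Leibler penalty and exponential Orlicz functions are also covered by Propositions 2 and 3. For example, they give a finite risk whenever $pb\le1$ and the jumps are bounded.

### 4.2 Choice of the cap

Let $\Phi(x)=x^m$ and let Assumption 1 hold. For a finite superposition, $\Gamma_{\rm d}\asymp M/k$, because $\bar\Pi$ vanishes beyond $r_{\max}$. For the gamma distribution of speeds used in [1], $\ln(1/\bar\Pi(R))\asymp R$ for $R\ge1$, and so $\Gamma_{\rm d}\asymp\sqrt{M/k}$. Solving $e^{mM}\asymp\Gamma$ gives Table 1.

**Table 1.** Critical order of $e^{mM}$, where $L_k=\ln(1/k)$.

| Reversion speeds | Regime | Critical order |
|---|---|---|
| Finitely many | $q\le1/2$ or $\nu=0$ | $k^{-1}L_k$ |
| Finitely many | $q>1/2$ and $\nu\ne0$ | $k^{-(1-q)/q}L_k^{1/q}$ |
| Gamma | $q\le2/3$ or $\nu=0$ | $k^{-1/2}L_k^{1/2}$ |
| Gamma | $q>2/3$ and $\nu\ne0$ | $k^{-(1-q)/q}L_k^{1/q}$ |

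In each model, $e^{mM}/\Gamma$ is comparable to a function whose logarithm has $M$-derivative at least $m/2$ for large $M$. Hence, as $M\to\infty$, the recursion converges if $e^{mM}$ is of smaller order than the tabulated entry, and it diverges if $e^{mM}$ is of larger order.

For the values $q=3/4$ and $q=1/2$ used in [1], the gamma model with jumps has critical orders $k^{-1/3}L_k^{4/3}$ and $k^{-1/2}L_k^{1/2}$. In the second case every finite superposition has critical order $k^{-1}L_k$. A sequence of caps that works for every finite approximation can therefore fail for the infinite-dimensional model.

## 5. Conclusions

The exponential-affine formula of [1] is the iterated limit of the capped Orlicz recursion, for finite and infinite superpositions alike. This identification gives exact conditions for finiteness. Under Assumption 1, the largest usable cap is determined, up to order, by the cheapest way of reaching it in one step.

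We have not identified the limit in the window $\Phi(e^M)\asymp\Gamma$. Non-exponential disutilities and the optimistic lower bound of [1] are also outside the scope of this study.

## Appendix A. Proof of Proposition 1

In the appendices, $C$ and $c$ denote positive constants that may change from line to line. The continuous martingale part of a semimartingale $Z$ is written $Z^c$. All jumps of the processes below are nonnegative and summable, and we do not compensate them. "Drift" therefore means the density of the continuous finite-variation part, unless stated otherwise.

***Lemma A1***

*There is a constant $C$, independent of $k$ and $M\ge1$, such that some admissible distortion on $[T-k,T]$ with $\psi=1$ satisfies*

$$\mathbb Q(pY_T\ge M\mid\mathcal F_{T-k})\ge\tfrac12,\qquad \mathbb E_{\mathbb Q}[\mathcal C\mid\mathcal F_{T-k}]\le C(M+\Gamma_{\rm d}).$$

*Proof.* **Step 1: choice of speeds.** Fix $R_1>0$ with $\bar\Pi(R_1)>0$. Take a near-minimizer in (12), and replace it by $R_1$ if it is smaller than $R_1$. This gives $R\ge R_1$ with

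$$\frac M{kR}+\ln\frac1{\bar\Pi(R)}\le\Gamma_{\rm d}+C .$$

The blocks $\mathcal B_i=[2^iR,2^{i+1}R)$, $i\ge0$, satisfy $\Pi(\mathcal B_i)\le2^{-i}/(IR_1)$. Therefore

$$\bar\Pi(R)=\sum_i\Pi(\mathcal B_i)\le C\max_i\Pi(\mathcal B_i)^{1/2}.$$

So there is a block $\mathcal B=[r_0,2r_0)$ with $r_0\ge R$ and $\Pi(\mathcal B)\ge c\bar\Pi(R)^2$.

Put $\Delta=\min\{k,1/r_0\}$, $s=T-\Delta$, and $\eta=r_0\Delta\le1$. Then $M/\eta\le M+M/(kR)$.

On $[s,T]$, let $U_t=X_t(e^{-r(T-t)}1_{\mathcal B})$. By (1), its drift $\mathsf a_t$ and its continuous quadratic variation rate $\Sigma_t$ satisfy

$$cr_0\Pi(\mathcal B)\le\mathsf a_t\le a,\qquad e^{-2}\sigma^2r_0U_t\le\Sigma_t\le2\sigma^2r_0U_t .$$

**Step 2: the distortion.** For a constant $\vartheta_0\ge1$, put

$$\vartheta=\frac{\vartheta_0\sqrt M}{\eta},\qquad \varepsilon=\Big(\frac{\Pi(\mathcal B)}\vartheta\Big)^2,\qquad Z=U+\varepsilon .$$

Use no distortion before time $s$. After $s$, use

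$$d\Lambda=\big(Z^{-1}+\vartheta Z^{-1/2}\big)\,dU^c .$$

The first term is a regularized Doob $h$-transform. Since $\langle\Lambda\rangle$ is bounded, the distortion is admissible. In the rest of the proof, probabilities and expectations are taken under $\mathbb Q$, conditionally on $\mathcal F_s$.

By Itô's formula, the drift of $\sqrt Z$ is at least

$$\frac{\mathsf a_t}{2\sqrt Z}+\frac{\vartheta\Sigma_t}{2Z}\ge cr_0\vartheta ,$$

where $c$ does not depend on $\vartheta_0$. The first term gives this bound when $U\le\varepsilon$, and the second gives it when $U\ge\varepsilon$.

The continuous martingale part of $\sqrt Z$ has total quadratic variation at most $\sigma^2/2$, and the jumps are nonnegative. By Chebyshev's inequality, $\sqrt{Z_T}\ge c\vartheta_0\sqrt M-\sigma$ with probability at least $1/2$. Fix $\vartheta_0$ so large that this inequality implies $pU_T\ge M$. Since $Y_T\ge U_T$, the first assertion follows.

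**Step 3: the penalty.** We have

$$\lambda\,\mathcal C\le\int_s^T\frac{\Sigma_t}{Z_t^2}\,dt+2\sigma^2\vartheta^2\eta,\qquad \vartheta^2\eta=\frac{\vartheta_0^2M}\eta .$$

The drift of $Z$, with the jump compensator included, is at most

$$a+\nu_1+2\sigma^2r_0(1+\vartheta\sqrt Z)\le \frac{Z+CM}\Delta .$$

Localization and Gronwall's inequality give $\mathbb EZ_T\le e(Z_s+CM)$.

The drift of $\ln Z$ is at least $\Sigma_t/(2Z_t^2)$, and its continuous martingale part has bounded quadratic variation. By Jensen's inequality and $Z_s\ge\varepsilon$,

$$\frac12\,\mathbb E\int_s^T\frac{\Sigma_t}{Z_t^2}\,dt\le\ln\frac{\mathbb EZ_T}{Z_s}\le1+\ln\Big(1+\frac{CM}\varepsilon\Big)\le C\Big(\frac M\eta+\ln\frac1{\bar\Pi(R)}\Big).$$

The choices made in Step 1 now give the second assertion. ∎

*Proof of Proposition 1.* For fixed $k$, the choice $R=R_1$ in (12) gives $\Gamma_{\rm d}\le C_kM$ for all $M\ge1$. By Lemma A1,

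$$\mathcal E_{T-k}[\ell(pY_T-v')]\ge\frac{\tfrac12\Phi(e^{M-v'})-1}{\Phi'(1)}-C_kM .$$

Convexity gives $\Phi(x)\ge x$ for $x\ge1$. The right-hand side therefore tends to infinity with $M$. ∎

## Appendix B. Proof of Proposition 2

Fix the evaluation time $t_0\in[0,T)$. We construct a lower and an upper barrier for the recursion on $[t_0,T]$.

Where it is finite, $\rho$ solves $\partial_t\rho=r\rho-br\rho^2$. For any solution of this equation that is bounded and has bounded support in $r$, equation (1) gives

$$dX_t(\rho_t)=\Big\{a\pi(\rho_t)-\frac\kappa2\Sigma_t\Big\}dt+d\mathcal M^\rho_t+\int z\rho_t(r)\,N(dt,dr,dz),\qquad\Sigma_t=\sigma^2X_t(r\rho_t^2).\tag{14}$$

### B.1 The lower barrier

**Step 1: truncation.** Here $n\in\mathbb N$ is a truncation parameter. Let $d_t(r)=b+(p^{-1}-b)e^{r(T-t)}$, and put

$$\rho^n_t(r)=\frac{1_{\{r\le n\}}}{b+\big(\max\{d_{t_0}(r),1/n\}-b\big)e^{-r(t-t_0)}} .$$

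This is a bounded solution of the Riccati equation. It is nondecreasing in $n$, and $\rho^n_T\le p$.

If $d_{t_0}(r)>0$, then $\rho^n_t(r)=\rho_t(r)$ for large $n$. Otherwise $\rho^n_t(r)$ increases to $1/\{b(1-e^{-r(t-t_0)})\}$. In the latter case, both this limit and $\rho_t(r)$ are infinite at $t_0$ and have infinite time integrals.

Let $E_n=\{(r,z):1/n\le z\le n\}$, which has finite $\mu$-measure. On $E_n$, let $\psi_t(r,z)$ be the largest maximizer of $\psi\ell(\rho^n_t(r)z)-g(\psi)$ over $1\le\psi\le n$. Elsewhere put $\psi=1$. Define

$$J^n_t=\int_{E_n}\{\psi_t\,\ell(\rho^n_tz)-g(\psi_t)\}\,d\mu\ge0,\qquad V^n_t=X_t(\rho^n_t)+\int_t^T\{a\pi(\rho^n_s)+J^n_s\}\,ds .$$

For $\xi\ge0$, the supremum defining $H(\xi)$ may be restricted to $\psi\ge1$. Monotone convergence and $a>0$ therefore give

$$V^n_{t_0}\uparrow V_{t_0}\quad\text{in }(0,\infty].\tag{15}$$

**Step 2: a bounded subsolution.** Fix $n$. The constants in this step do not depend on $M$. For constants $B$ and $C_1$ to be chosen, put

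$$L_t=Me^{-B(T-t)},\qquad F(t,v)=\frac{L_tv}{L_t+v},\qquad W_t=F(t,V^n_t)-\frac{C_1+1}M(T-t).$$

Then $W$ is bounded and $W_T\le\min\{pY_T,M\}$. With $\eta=V^n_{t-}/(L_t+V^n_{t-})$, the derivatives at $(t,V^n_{t-})$ are

$$\partial_tF=BL_t\eta^2,\qquad F_v=(1-\eta)^2,\qquad F_{vv}=-\frac{2(1-\eta)^3}{L_t}.$$

Let $\Sigma=\sigma^2X_{t-}(r(\rho^n_t)^2)$. Then $\Sigma\le CV^n_{t-}=CL_t\eta/(1-\eta)$. By (14), the drift, the continuous quadratic variation rate, and the jumps of $W$ are

$$\mathsf a=\partial_tF-F_v\Big(\frac\kappa2\Sigma+J^n\Big)+\frac12F_{vv}\Sigma+\frac{C_1+1}M,\qquad \mathsf s=F_v^2\Sigma,$$

$$j=F(t,V^n_{t-}+\rho^nz)-F(t,V^n_{t-})\in[0,\rho^nz].$$

For each $M$, both $\mathsf a$ and $\mathsf s$ are bounded. We also have

$$F_v(1-F_v)\Sigma\le CL_t\eta^2,\qquad |F_{vv}|\Sigma\le C\eta,\qquad \rho^nz-j\le C(\eta+L_t^{-1})\ \text{ on }E_n .$$

Define

$$\mathcal K=\mathsf a+\frac\kappa2\mathsf s+\int_{E_n}\{\psi\ell(j)-g(\psi)\}\,d\mu .$$

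Using the definition of $J^n$ and these three bounds, we obtain

$$
\begin{aligned}
\mathcal K-\frac{C_1+1}M&=\partial_tF-\frac\kappa2F_v(1-F_v)\Sigma+\frac12F_{vv}\Sigma+(1-F_v)J^n-\int_{E_n}\psi\{\ell(\rho^nz)-\ell(j)\}\,d\mu\\
&\ge(B-C)L_t\eta^2-C\eta-\frac C{L_t},
\end{aligned}
$$

where $C$ does not depend on $B$. Choose $B=C+1$. The last expression is then at least $-(C+C^2/4)/L_t$, which is at least $-C_1/M$ for a suitable $C_1$. Hence

$$\mathcal K\ge1/M.\tag{16}$$

**Step 3: comparison.** Constants may now depend on $n$ and $M$, but not on $k$. On a step $[s,s+k]$ with $s\ge t_0$, use the admissible distortion given by $d\Lambda=\lambda\,dW^c$ and the field $\psi$ of Step 1. Put $y_t=W_t-W_s$.

Under $\mathbb Q$, consider $\ell(y_t)$ minus the accumulated penalty. Its compensator has density at least

$$\ell'(y)(\mathsf a+\lambda\mathsf s)+\frac{\ell''(y)-\lambda}2\,\mathsf s+\int_{E_n}\big[\psi\{\ell(y+j)-\ell(y)\}-g(\psi)\big]d\mu .\tag{17}$$

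We have omitted the jumps outside $E_n$, whose contribution is nonnegative.

At $y=0$, expression (17) equals $\mathcal K$. It is continuous in $y$, uniformly in the other variables, and $y$ is bounded. By (16), it is therefore at least $1/(2M)-C|y|$.

Since $\mathsf a$ and $\mathsf s$ are bounded and $j\le Cz$, we have $\mathbb E_{\mathbb Q}[|y_t|\mid\mathcal F_s]\le C\sqrt k$. Thus, for all sufficiently small $k$,

$$\mathcal E_s[\ell(W_{s+k}-W_s)]\ge k\Big(\frac1{2M}-C\sqrt k\Big)>0 .$$

Suppose $v_{s+k}\ge W_{s+k}$. On the event $\{v_s<W_s\}$, this inequality contradicts $\mathcal E_s[\ell(v_{s+k}-v_s)]\le0$. Backward induction gives $v_s\ge W_s$ at every grid point in $[t_0,T]$.

By right-continuity, $\liminf_kv^{k,M}_{t_0}\ge W_{t_0}$. Let $M\to\infty$ and then use (15):

$$\lim_{M\to\infty}\liminf_{k\to0}v^{k,M}_{t_0}\ge V_{t_0}.\tag{18}$$

### B.2 The upper barrier

We give the construction with general parameters, because it is used again in Appendix D. We begin with a verification lemma.

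***Lemma B1***

*Let $\Xi$ be a bounded process on $[s,s+k]$ with $\Xi_s=0$ and*

$$d\Xi=\mathsf a\,dt+d\Xi^c+\int j\,N(dt,dr,dz),\qquad d\langle\Xi^c\rangle=\mathsf s\,dt,$$

*where $j\ge0$ is predictable. If $\mathsf a+\frac\lambda2\mathsf s+\int H(j)\,d\mu\le0$, then $\mathcal E_s[\Xi_{s+k}]\le0$.*

*Proof.* For any admissible distortion,

$$d\langle\Xi^c,\Lambda\rangle\le\frac\lambda2\,d\langle\Xi^c\rangle+\frac{d\langle\Lambda\rangle}{2\lambda},\qquad \psi j\le H(j)+g(\psi).$$

Hence $\Xi$ minus the accumulated penalty is a local $\mathbb Q$-supermartingale. Its absolute value is bounded by a constant plus the integrable variable $\mathcal C$, so it is a supermartingale. ∎

**Step 1: parameters.** Let $\chi(y)=\sqrt{1+y^2}-1$. For $S\ge\ell'(2)$, define $\ell_S$ by $\ell_S(0)=0$ and

$$\ell_S'=\begin{cases}\ell' & \text{where }\ell'\le S,\\ 2S-S^2/\ell' & \text{where }\ell'>S.\end{cases}$$

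This function is $C^2$ and convex, and

$$\min\{\ell',S\}\le\ell_S'\le\min\{\ell',2S\}.$$

Moreover, $\ell_S''\le m\ell_S'$ at every point where $\ell''\le m\ell'$.

Let $\rho^\delta$ be given by (8) with $\kappa$ replaced by $\kappa+\delta$. We take $R,\delta,\bar\rho>0$, $\epsilon\in(0,1/4]$, $m\ge1$, and $S\ge\ell'(2)$ such that

$$\rho^\delta\le\bar\rho\ \text{ on }[t_0,T]\times(0,R),\qquad \ell''\le m\ell'\ \text{ on }[-2M,2M],\tag{19}$$

$$\ell_S(y+\epsilon\chi(y))\ge\ell(y)\quad\text{for }|y|\le M.\tag{20}$$

Put

$$K=2m+1+3\lambda S,\qquad \varrho=pe^{2KM}\{a+2\nu_1H(6SM)\}.$$

**Step 2: the barrier.** We treat slow and fast speeds separately. Let

$$\zeta_t(r,z)=\min\{\rho^\delta_t(r)z,M\},\qquad J_t=\int_{\{r<R\}}G(\zeta_t)\,d\mu,$$

$$U_t=X_t\big(e^{-r(T-t)}1_{\{r\ge R\}}\big),\qquad \varpi_t=\int_{[R,\infty)}e^{-r(T-t)}\pi(dr).$$

Define $W=W^{\rm s}+W^{\rm f}$, where

$$
\begin{aligned}
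W^{\rm s}_t&=X_t(\rho^\delta_t1_{\{r<R\}})+\int_t^T\{a\pi(\rho^\delta_{t'}1_{\{r<R\}})+J_{t'}+\delta\}\,dt',\\
W^{\rm f}_t&=\frac1K\ln(1+pe^{KM}U_t)+\varrho\int_t^T\varpi_{t'}\,dt' .
\end{aligned}
$$

Both parts are nonnegative, and

$$W^{\rm f}_{t}\le pe^{KM}X_t([R,\infty))+\varrho I\,\bar\Pi(R).\tag{21}$$

The function $\xi\mapsto K^{-1}\ln(1+e^{KM}\xi)$ is concave and increasing. It vanishes at zero and is at least $M$ at $\xi=M$. Hence $W^{\rm f}_T\ge\min\{pU_T,M\}$, and so

$$W_T\ge\min\{pY_T,M\}.$$

By (1), the continuous martingale parts of $W^{\rm s}$ and $W^{\rm f}$ are orthogonal. Their jumps come from disjoint sets of marks. Denote their continuous quadratic variation rates by $\Sigma^{\rm s}$ and $\Sigma^{\rm f}$. Then (14) and Itô's formula give the following.

- The drift of $W^{\rm s}$ is $-\frac{\kappa+\delta}2\Sigma^{\rm s}-J_t-\delta$, and its jumps are $\rho^\delta z$. Also, $\Sigma^{\rm s}\le\sigma^2\bar\rho RW$.
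- The drift of $W^{\rm f}$ is at most $-\frac K2\Sigma^{\rm f}-2\nu_1pe^{2KM}H(6SM)\varpi_t$. Its jumps are at most $pe^{KM}ze^{-r(T-t)}$.

**Step 3: a test function on one step.** For $t\in[s,s+k]$ and $|y|\le M$, set

$$\epsilon_t=\epsilon\Big(2-\frac{t-s}k\Big),\qquad h=y+\epsilon_t\chi(y),\qquad w(t,y)=\ell_S(h),\qquad P=\ell_S'(h).$$

We have $w(t,0)=0$, and (20) gives $w(t,y)\ge\ell(y)$. Also $|h|\le\frac32|y|$ and $\frac12\le h_y\le1+2\epsilon\le\frac32$. By (19),

$$\partial_tw=-\frac{\epsilon\chi(y)}kP,\qquad \frac12e^{-2mM}\le w_y\le\frac32P\le3S,\qquad w_{yy}\le\Big(\frac32m+1\Big)w_y .\tag{22}$$

On the event $\{W_s<M\}$, let $\tau$ be the first time after $s$ at which $W\ge M$. Put

$$y_t=\min\{W_{t\wedge\tau},M\}-W_s,\qquad \Xi_t=w(t\wedge\tau,y_t).$$

Off this event, put $\Xi=0$. Since $W\ge0$, we have $|y_t|\le M$, and the jumps of $y$ are at most $M$. On $\{W_s<M\}$,

$$\Xi_{s+k}\ge\ell(\min\{W_{s+k},M\}-W_s).\tag{23}$$

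Let $j$ denote the jumps of $\Xi$. Up to time $\tau$, the quantity in Lemma B1 is at most $\mathcal H^{\rm s}+\mathcal H^{\rm f}$, where

$$
\begin{aligned}
\mathcal H^{\rm s}&=\partial_tw+\frac{\Sigma^{\rm s}}2\{w_{yy}+\lambda w_y^2-(\kappa+\delta)w_y\}-(J_t+\delta)w_y+\int_{\{r<R\}}H(j)\,d\mu,\\
\mathcal H^{\rm f}&=\frac{\Sigma^{\rm f}}2\{w_{yy}+\lambda w_y^2-Kw_y\}-2\nu_1pe^{2KM}H(6SM)\varpi_tw_y+\int_{\{r\ge R\}}H(j)\,d\mu .
\end{aligned}
$$

**Step 4: the fast part.** By (22) and the definition of $K$, the braces in $\mathcal H^{\rm f}$ are nonpositive.

For $r\ge R$, we have $j\le6SM$ and $j\le3Spe^{KM}ze^{-r(T-t)}$. Since $H(\xi)/\xi$ is nondecreasing and $M\ge1$,

$$\int_{\{r\ge R\}}H(j)\,d\mu\le\nu_1pe^{KM}H(6SM)\,\varpi_t .$$

As $2w_y\ge e^{-KM}$, the middle term of $\mathcal H^{\rm f}$ absorbs this integral. Thus $\mathcal H^{\rm f}\le0$.

**Step 5: the slow part for $|y|\le\epsilon$.** Here $\ell_S=\ell$ near $h$. As $\epsilon\to0$, we have $w_y\to1$ and $w_{yy}\to\ell''(0)$, uniformly in all other parameters. The braces in $\mathcal H^{\rm s}$ therefore tend to $-\delta$.

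For $r<R$, convexity of $\ell$ and $\ell_S'\le\ell'$ give $H(j)\le G_\epsilon(\zeta_t)$, where

$$G_\epsilon(\zeta)=H\big(\ell(2\epsilon+(1+2\epsilon)\zeta)-\ell(2\epsilon)\big).$$

As $\epsilon\downarrow0$, the function $G_\epsilon$ decreases to $G$, locally uniformly on $[0,\infty)$. Suppose that a function $\bar\zeta$ satisfies

$$\bar\zeta(z)\ge\min\{\bar\rho z,M\},\qquad \int G_{\epsilon_0}(\bar\zeta(z))\,\nu(dz)<\infty\ \text{ for some }\epsilon_0>0.\tag{24}$$

Then $J_t\le\int G(\bar\zeta)\,d\nu<\infty$. By dominated convergence,

$$e(\epsilon)=\int\sup_{0\le\zeta\le\bar\zeta(z)}(G_\epsilon-G)(\zeta)\,\nu(dz)\to0 .$$

The last two terms of $\mathcal H^{\rm s}$ sum to at most $J_t(1-w_y)-\delta w_y+e(\epsilon)$, which is negative for small $\epsilon$. Also $\partial_tw\le0$.

Hence $\mathcal H^{\rm s}\le0$ on $|y|\le\epsilon$ once $\epsilon$ is small enough. The required smallness depends only on $\delta$, $\bar\zeta$, and the fixed data. In particular, it does not depend on $k$ or $S$, and it depends on $M$ and $R$ only through $\bar\zeta$.

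**Step 6: the slow part for $\epsilon\le|y|\le M$.** For $r<R$, the inequality $\ell_S''\le m\ell_S'$ gives

$$j\le P\,\Theta(z),\qquad \Theta(z)=\frac{e^{m(1+2\epsilon)\bar\zeta(z)}-1}m .$$

Before $\tau$ we have $\Sigma^{\rm s}\le\sigma^2\bar\rho RM$. By (22), $\mathcal H^{\rm s}\le0$ therefore holds if

$$C_*RM(1+P)+\frac1P\int H(P\Theta(z))\,\nu(dz)\le\frac{\epsilon\chi(y)}k\qquad(\epsilon\le|y|\le M),\tag{25}$$

where $C_*$ depends only on $\sigma,\bar\rho,m,\lambda$.

**Step 7: comparison.** Suppose that (19), (20), (24), and (25) hold, with $\epsilon$ as in Step 5. Lemma B1 and (23) give

$$\mathcal E_s\big[\ell\big(\min\{W_{s+k},M\}-\min\{W_s,M\}\big)\big]\le0$$

on $\{W_s<M\}$. On the complement, the same inequality holds because the argument of $\ell$ is nonpositive. Backward induction in (6) yields

$$v_s\le\min\{W_s,M\}\quad\text{at all grid points }s\in[t_0,T].\tag{26}$$

### B.3 Completion of the proof

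Fix $M$. Put $R^*=\infty$ if $pb\le1$, and otherwise put

$$R^*=\frac1{T-t_0}\ln\frac{pb}{pb-1}.$$

Take $R<R^*$. For small $\delta$, the first condition in (19) holds with some $\bar\rho$. Choose

$$S=\ell'(2M),\qquad m=\max\Big\{1,\max_{|y|\le2M}\frac{\ell''(y)}{\ell'(y)}\Big\},\qquad \bar\zeta(z)=\min\{\bar\rho z,M\}.$$

Then (19) and (20) hold. Condition (24) follows from $\nu_1<\infty$ and the local Lipschitz continuity of $H$ and $\ell$.

Fix $\epsilon$ by Step 5. The left-hand side of (25) is bounded independently of $k$, while the right-hand side is at least $\epsilon\chi(\epsilon)/k$. So (25) holds for small $k$. By (26) and right-continuity,

$$\limsup_{k\to0}v^{k,M}_{t_0}\le W^{\rm s}_{t_0}+W^{\rm f}_{t_0}.$$

Dominated convergence gives $\limsup_{\delta\to0}W^{\rm s}_{t_0}\le V_{t_0}$.

On $\{V_{t_0}<\infty\}$, neither $X_{t_0}$ nor $\pi$ charges $[R^*,\infty)$. Indeed, for such speeds both $\rho_{t_0}(r)$ and $\int_{t_0}^T\rho_t(r)dt$ are infinite. The constants $K$ and $\varrho$ do not depend on $R$ or $\delta$. Hence (21) shows that $W^{\rm f}_{t_0}\to0$ as $R\uparrow R^*$ on this event.

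We conclude that $\limsup_kv^{k,M}_{t_0}\le V_{t_0}$ for every $M$. Together with (18), this proves (10). All parameters can be taken along sequences, so the exceptional sets have a null union. ∎

## Appendix C. Proof of Proposition 3

The function $\mathcal J$ is convex and nondecreasing, with $\mathcal J(0)=0$. Thus $\mathcal J(\xi)/\xi$ is nondecreasing. Also, $u'=-u(1-bu)$.

If $pb<1$, then $u$ decreases from $p$ to zero. A change of variables gives

$$V_0=X_0(\rho_0)+\int\frac{\pi(dr)}r\int_{u(rT)}^p\frac{a\xi+\mathcal J(\xi)}{\xi(1-b\xi)}\,d\xi .$$

If $\int_0^p\mathcal J=\infty$, then by monotonicity the inner integral is infinite for every $r$. If $\int_0^p\mathcal J<\infty$, it is bounded by the integral over $(0,p)$, which is finite because $\mathcal J(\xi)/\xi$ is nondecreasing. This proves the criterion in (i). Formula (11) follows by monotone convergence and $X_0(\rho_0)\to0$.

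If $pb=1$, then $u\equiv p$, and (ii) follows from (9).

If $pb>1$, then $u$ increases and has a nonintegrable pole at $\ln\{pb/(pb-1)\}$. Since $a>0$, we get $V_0=\infty$ whenever $\pi$ charges speeds with $u(rT)=\infty$. Before the pole, $u'$ is bounded above and away from zero on compact intervals. The same change of variables then proves the criterion in (iii). ∎

## Appendix D. Proof of Proposition 4

Write $A=\Phi(e^M)\ge e^M$ and $\gamma=1/(1-q)$. Assumption 1(a) gives

$$\ell''\le m\ell',\qquad x\Phi'(x)\le m\Phi(x),\qquad H(\xi)\le C(\xi+\xi^\gamma)\quad(\xi\ge0).\tag{27}$$

### D.1 Convergence

By (27) and Assumption 1(b), $\mathcal J(p)<\infty$, so $V_0<\infty$. Since $v^{k,M}_0$ is nondecreasing in $M$, (18) gives $\liminf v^{k,M}_0\ge V_0$ along the sequence. It remains to apply Appendix B.2 with $t_0=0$.

**Step 1: parameters.** Fix $\delta>0$ with $p(\kappa+\delta)\sigma^2/2<1$. Then $\rho^\delta\le p$ for all speeds, and (19) holds with $\bar\rho=p$.

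Take $\bar\zeta(z)=pz$. By (27),

$$G_\epsilon(pz)+\Theta(z)+\Theta(z)^\gamma\le Cze^{(1+2\epsilon)\gamma mpz}.$$

This is $\nu$-integrable for small $\epsilon$, so (24) holds. Fix such an $\epsilon$, small enough for Step 5 of Appendix B.2. It is independent of $k$ and $M$. Now choose

$$S=\max\Big\{\ell'(2),\frac{2\ell(M)}{\epsilon M}\Big\}\asymp\frac AM,\qquad R=\frac{2M}{k\Gamma_{\rm d}} .$$

We check (20). If $\ell'(y)\le S$, then $\ell_S(y)=\ell(y)$ and there is nothing to prove. Otherwise $y>2$ and $\chi(y)\ge y/2$. By convexity of $\ell$,

$$\ell_S(y+\epsilon\chi(y))\ge\frac{S\epsilon y}2\ge\frac yM\,\ell(M)\ge\ell(y).$$

**Step 2: verification of (25).** The hypothesis $A/\Gamma\to0$ gives

$$kRS\le\frac{CA}{\Gamma_{\rm d}}\to0,\qquad\text{and, if }\nu\ne0,\qquad \frac{kS^{\gamma-1}}M\le C\Big(\frac A{\Gamma_{\rm j}}\Big)^{\gamma-1}\to0.\tag{28}$$

By (27), the left-hand side of (25) is at most

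$$C\{RM(1+P)+1_{\{\nu\ne0\}}(1+P^{\gamma-1})\}.\tag{29}$$

Suppose first that $\epsilon\le|y|\le M/(3m)$. Then $P\le e^{M/2}$ and $\chi(y)\ge\chi(\epsilon)$. Since $S\ge ce^M/M$,

$$Me^{M/2}\le CS,\qquad e^{(\gamma-1)M/2}\le\frac{CS^{\gamma-1}}M .$$

By (28), the product of $k$ and (29) tends to zero uniformly on this range.

Suppose next that $M/(3m)\le|y|\le M$. Then $P\le2S$ and $\chi(y)\ge cM$. By (28), the product of $k/M$ and (29) tends to zero uniformly on this range.

Thus (25) holds eventually, and (26) gives $v_0^{k,M}\le W^{\rm s}_0+W^{\rm f}_0$.

**Step 3: passage to the limit.** Inserting our $R$ in (12) gives $\bar\Pi(R)\le e^{-\Gamma_{\rm d}/2}$. We also have $KM=O(A)$ and $H(6SM)=O(A^\gamma)$. By (21) and Assumption 1(c),

$$W^{\rm f}_0\le Ce^{CA-c\Gamma_{\rm d}}\to0,$$

because $A\to\infty$ and $A=o(\Gamma_{\rm d})$.

Moreover, $W^{\rm s}_0\le V_0^\delta+\delta T$, where $V_0^\delta$ is (9) with $\rho^\delta$ in place of $\rho$. Since $\rho^\delta\le p$ and $\mathcal J(p)<\infty$, dominated convergence gives $V_0^\delta\to V_0$ as $\delta\to0$. This proves (i).

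### D.2 Divergence

We first give the analogue of Lemma A1 for jumps. Suppose $\nu\ne0$. Choose a compact rectangle $E_0\subset(0,\infty)^2$ with $\mu(E_0)>0$, and let $r'$ bound its speeds.

On the last step, take $\Lambda=0$. Put $\psi=\vartheta_0M/k$ on $E_0$ and $\psi=1$ elsewhere, where $\vartheta_0\ge2T$ is a constant.

Let $U_t=X_t(e^{-r(T-t)}1_{\{r\le r'\}})$. By (1), the conditional $\mathbb Q$-mean of $U_t$ given $\mathcal F_{T-k}$ is nondecreasing in $t$. Its terminal value $\bar U$ is at least $c\vartheta_0M$. The conditional variance of $U_T$ is at most

$$\sigma^2r'T\,\bar U+\Big(\max_{E_0}z\Big)\bar U+T\int z^2\nu(dz)\le C(\bar U+1).$$

The three terms come from the diffusion, the jumps in $E_0$, and the remaining jumps. Here $c$ and $C$ do not depend on $\vartheta_0$.

For a sufficiently large fixed $\vartheta_0$, Chebyshev's inequality gives $\mathbb Q(pY_T\ge M\mid\mathcal F_{T-k})\ge1/2$. The penalty is

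$$\mathcal C=k\,\mu(E_0)\,g(\vartheta_0M/k)\le C\Gamma_{\rm j}.$$

Now use this distortion if $\Gamma_{\rm j}\le\Gamma_{\rm d}$, and that of Lemma A1 otherwise. With $v'=v_{T-k}$, the constraint in (6) implies

$$0\ge\frac{\tfrac12\Phi(e^{M-v'})-1}{\Phi'(1)}-C(M+\Gamma).$$

Since $v'\ge0$, (27) gives $\Phi(e^{M-v'})\ge e^{-mv'}A$. Therefore

$$v_{T-k}\ge\frac1m\ln\frac A{C(M+\Gamma)}\quad\text{a.s.}$$

This lower bound is a constant, and the recursion preserves constant lower bounds. Hence (13) holds. Finally, $A/M\to\infty$, so the right-hand side of (13) tends to infinity whenever $A/\Gamma\to\infty$. ∎
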